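# The Computational Price of Two Dimensional Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two dimensional metric on $m\times n$ matrices is the Kronecker product of a row metric and a column metric. We determine how much supervision this structure saves for a learner with a given running time. For every level $\ell\le m+n$, we give a deterministic algorithm that runs in time $(mn)^{O(\ell)}$ and makes $\tilde O(m+n+mn/\ell)$ mistakes on any adaptively chosen sequence of distance comparisons with a constant relative margin. The metric may have full rank, and norms enter only through a logarithm. The algorithm tolerates Massart noise. A variant needs the same number of examples for agnostic learning with a convex Lipschitz loss at any fixed accuracy. Under the standard conjecture on noisy 4-XOR, no algorithm improves this trade-off by a polynomial factor for square matrices. The matrix structure therefore reduces the supervision from about $mn$ to about $m+n$, but under the conjecture a polynomial-time learner obtains essentially none of this saving. The results extend to tensors of every fixed order.

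**Index Terms**—Two dimensional learning, metric learning, mistake bounds, log-determinant updates, statistical–computational trade-offs.

## 1 Introduction

Metric learning infers a distance from examples of what is near and what is far. When the instances are $m\times n$ matrices, such as images or multichannel recordings, one can flatten them and learn a Mahalanobis metric in dimension $mn$. Two dimensional metric learning (2DML) [1], [2] instead measures a difference $X$ by $\mathrm{Tr}(UXVX^\top)$, where $U$ and $V$ are positive semidefinite.

Wu et al. [1] asked what this structure provably gains. They proved a generalization bound of order $\|U\|_F\|V\|_F\,\mu^2\sqrt{\log(m+n)/N}$ for $N$ instances whose differences have spectral norm at most $\mu$. This leaves three issues open:

1. The bound is polynomial in the norms. It says little about an ill-conditioned metric, which must cancel large nuisance variation to expose a small signal.
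2. The advantage over vectorization displayed in [1] is a change inside the logarithm, although the number of parameters falls from about $m^2n^2$ to about $m^2+n^2$.
3. The training problem is nonconvex, and alternating minimization need not solve it. A statistical advantage may be out of reach of every efficient algorithm.

We address the three issues together. Our main contribution is a family of *lifted LogDet* algorithms, which maintain an ellipsoid around a tensor power of the unknown projection matrices. Raising the power trades time for supervision. Our second contribution is a matching lower bound. For $d\times d$ matrices and a constant margin, the optimal number of mistakes is as follows, up to a factor $d^{o(1)}$ and the logarithm of the conditioning.

| Target metric | Running time | Mistakes | Lower bound |
|---|---|---|---|
| any Mahalanobis metric | polynomial or more | $d^2$ | unconditional |
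| two dimensional | polynomial | $d^2$ | noisy XOR |
| two dimensional | $\exp(d^{\delta+o(1)})$, $0<\delta<1$ | $d^{2-\delta}$ | noisy XOR |
| two dimensional | $\exp(d^{1+o(1)})$ or more | $d$ | unconditional |

All upper bounds are unconditional. The last is the square root of the number of parameters. Our learners are improper: they predict comparisons and distances without returning a pair $(U,V)$. The lower bounds cover improper learners as well.

## 2 Time-Bounded Two Dimensional Metric Learning

Table 1 collects the notation. The letters $C,c$ denote positive constants depending only on the order $k$. Running time counts arithmetic operations on reals, with an eigendecomposition counted as polynomially many.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $k$; $d_1,\dots,d_k$ | Order and dimensions of the data |
| $h$; $\tau(h)$ | Product metric; product of the traces of its factors |
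| $\gamma,\kappa,\nu$ | Relative margin, conditioning, noise bound |
| $\ell,r$ | Level and working rank |
| $w,v$; $H,H'$ | Monomial vectors at levels $\ell$ and $\ell-1$; their lengths |
| $Q,Z$ | State of the algorithm; its approximate inverse |

### 2.1 Problem Setup

Let $X\in\mathbb R^{d_1\times\cdots\times d_k}$ be the difference of two instances. A *product metric* assigns it the squared distance
$$h(X)=\mathrm{vec}(X)^\top(U_1\otimes\cdots\otimes U_k)\,\mathrm{vec}(X),\qquad U_j\succeq0 .$$
The case $k=2$ is 2DML, and $k=1$ is ordinary Mahalanobis learning. Put $\tau(h)=\prod_j\mathrm{Tr}\,U_j$. The spectral norm $\|X\|$ is the maximum of $\langle X,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors.

A *comparison* is a pair $(X,X')$, for example the two differences formed from a triplet. Its relative margin is
$$\phi_h(X,X')=\frac{h(X)-h(X')}{h(X)+h(X')} .$$

**Definition 1 (Conditioning).** *A comparison is $\kappa$-conditioned for $h$ if*
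$$0<\tau(h)\,(\|X\|^2+\|X'\|^2)\le\kappa\,\big(h(X)+h(X')\big).$$

If all $U_j$ are invertible, every nonzero comparison is $\kappa$-conditioned with $\kappa=\prod_jd_j\,\mathrm{cond}(U_j)$.

**Definition 2 (Online protocol).** *An unknown $h$ is fixed. In each of $T$ rounds, an adaptive adversary presents a $\kappa$-conditioned comparison with $|\phi_h|\ge\gamma$. The learner predicts $\hat y\in\{\pm1\}$ and then sees a label $y$. Given everything that precedes it, $y$ differs from $\mathrm{sign}\,\phi_h$ with probability at most $\nu<1/2$ (Massart noise). A mistake is a round with $\hat y\ne y$.*

We also study the statistical setting of [1] with convex losses. Here no margin is assumed, and no metric need fit the labels. The examples $(X,y)$ are i.i.d., as when they are formed from disjoint pairs of instances, and are scaled so that $\|X\|\le1$. The function $\mathrm{loss}(z,y)$ is convex and 1-Lipschitz in $z\in[0,1]$. The risk is $\mathcal L(h)=\mathbb E\,\mathrm{loss}(h(X),y)$. For $\kappa\ge1$, let $\mathcal H_\kappa$ contain the product metrics with $\tau(h)\le\kappa$ and $h(X)\le1$ almost surely.

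### 2.2 Theory

Our upper bounds are governed by
$$\Lambda(\ell,r)=\ell\prod_{j=1}^k\Big(1+\frac{rd_j}{\ell}\Big).$$
For matrices, $\Lambda(\ell,r)=\ell+r(m+n)+r^2mn/\ell$. The proofs are in the supplementary materials.

**Theorem 1.** *Let $\ell\ge1$, $T\ge2$ and $\lambda\in(0,1/2]$. Suppose that either $r\ge C\gamma^{-2}\log T$ or every $U_j$ has rank at most $r$. Then the deterministic Algorithm 2 satisfies*
$$\mathbb E[\text{mistakes}]\le(1+4\lambda)\,\nu T+\frac{C}{\lambda\gamma^2}\,\Lambda(\ell,r)\log\frac{2\kappa}{\gamma}. \tag{1}$$
*Its running time is polynomial in $\prod_j(rd_j)^\ell$, $\ell$, $T$ and $1/(\lambda\gamma)$.*

For matrices, noiseless labels and constant $\gamma$, this is $\tilde O(m+n+mn/\ell)$ for every $\ell\le m+n$. Here $\tilde O$ hides one factor $\log 2\kappa$ and powers of $\log T$. For i.i.d. comparisons, the predictor of a uniformly random round has expected error at most the right side of (1) divided by $T$.

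**Theorem 2.** *Let $\ell\ge1$ and $\varepsilon,p\in(0,1/2]$. Suppose that*
$$N\ge C\varepsilon^{-2}\Lambda(\ell,r)\log\frac{\kappa}{\varepsilon p}\qquad\text{and}\qquad r\ge C\varepsilon^{-2}\log N .$$
*From $N$ examples, Algorithm 3 returns a predictor $\hat h$ such that, with probability at least $1-p$,*
$$\mathcal L(\hat h)\le\inf_{h\in\mathcal H_\kappa}\mathcal L(h)+\varepsilon .$$
*Its running time is polynomial in $\prod_j(2rd_j)^\ell$ and $N$. The condition on $r$ can be dropped if the infimum is restricted to factors of rank at most $r$.*

Since $\tau(h)\le\sqrt{mn}\,\|U\|_F\|V\|_F$, the norms that enter the bound of [1] polynomially enter Theorem 2 only inside a logarithm.

The lower bound uses the following problem. A *$2k$-XOR constraint* on $n_0$ variables is a pair $(F,\sigma)$, where $F$ is a uniformly random $2k$-subset of $[n_0]$. Under the *null* law, the signs $\sigma$ are independent and fair. Under the *planted* law there is a uniform secret $x\in\{\pm1\}^{n_0}$. Each $\sigma$ then equals $x_F=\prod_{i\in F}x_i$, flipped independently with probability $\nu_0$.

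**Assumption 1 (Noisy XOR).** *Fix $k\ge2$, $\nu_0\in(0,1/2)$, $\delta\in[0,1)$ and $c_0>0$, and put $\omega=k-(k-1)\delta$. No algorithm running in time $\exp(n_0^{\delta+o(1)})$ distinguishes the two laws with error $o(1)$ from $n_0^{\omega-c_0}$ constraints.*

This is the usual conjecture that the exponent achieved by the known algorithms [8], [9], [11] is optimal. It is supported by sum-of-squares and low-degree lower bounds [11], [13].

**Theorem 3.** *Fix $k$ and $\gamma\in(0,1)$. Let $\nu=0$, let $d=\max_jd_j$ be large, and let $\kappa\ge d^{k+1}$.*

*(a) Every learner makes $\Omega(d\log\kappa)$ expected mistakes on some sequence.*

*(b) Let $k\ge2$, $d_1=\dots=d_k=d$ and $\log\kappa\le d^{O(1)}$. Fix $\delta\in[0,1)$ and $c_0>0$, put $\omega=k-(k-1)\delta$, and suppose that Assumption 1 holds. No learner running in time $\exp(d^{\delta+o(1)})$ guarantees, for all large $d$, at most $d^{\omega-c_0}\log\kappa$ expected mistakes on sequences of polynomial length.*

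*(c) Under the same hypotheses, no such learner attains the guarantee of Theorem 2 for the absolute loss, with $\varepsilon=p=1/10$, from $d^{\omega-c_0}$ examples.*

Taking $\ell=\lceil d^\delta\rceil$ in Theorem 1 gives $d^{\omega+o(1)}\log\kappa$ mistakes, which matches (b). Theorems 1 and 3(a) with $k=1$ and $d_1=mn$ give the first row of the table in Section 1.

Sample bounds for Mahalanobis metrics on vectors appear in [3], [4], and efficient algorithms for norm-bounded bilinear prediction in [5]. Trade-offs with the shape of $\Lambda$ are known for random and semirandom XOR [8]–[11], and for refuting polynomial systems with independent random coefficients [12]. These are the closest earlier results. Their analyses use random signs or coefficients, whereas our data are dense, adaptive and possibly ill-conditioned. Moreover, a squared distance is *quartic* in the two projection matrices. The curve of [12] for quartic systems in $d$ unknowns is $d^4/\ell^3$, while we attain $d^2/\ell$.

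Several ingredients have precedents. LogDet updates for metrics come from [6], [7], volume arguments for mistake bounds from [14], and multiplication of constraints by monomials from work such as [12]. The link between maximum-determinant Gram matrices and moment matrices appears in [15]. Lemma 1 rests on a form of the reduction criterion of quantum information theory [16]. The weighting for Massart noise follows [17], and the use of random projections follows [18]. Sample lower bounds were derived from random constraint problems in [19], [20]. The new step is a matrix-valued update that extracts progress in $H'$ dimensions from a single label.

### 2.3 Algorithm

Let $\theta=(L_1,\dots,L_k)$ with $L_j\in\mathbb R^{r\times d_j}$, and define
$$a_X(\theta)=\|(L_1\otimes\cdots\otimes L_k)\,\mathrm{vec}(X)\|_2^2 .$$
This is a sum of squares of *multilinear forms*, that is, polynomials linear in each $L_j$.

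Let $w(\theta)\in\mathbb R^H$ list the monomials $\prod_j\sqrt{\ell!/\alpha_j!}\;L_j^{\alpha_j}$, where each multi-index $\alpha_j$ has degree $\ell$. Then $\|w(\theta)\|_2^2=\prod_j\|L_j\|_F^{2\ell}$. Define $v(\theta)\in\mathbb R^{H'}$ in the same way with degree $\ell-1$. Counting monomials gives
$$\frac H{H'}=\prod_j\frac{rd_j+\ell-1}{\ell}\le\frac{\Lambda(\ell,r)}{\ell}. \tag{2}$$

For a multilinear form $f$, let $M_f$ be the $H'\times H$ matrix with $M_fw(\theta)=f(\theta)v(\theta)$. For $a=\sum_if_i^2$, put
$$\Phi_a(Z)=\sum_iM_{f_i}ZM_{f_i}^\top,\qquad\Phi_a^*(P)=\sum_iM_{f_i}^\top PM_{f_i}.$$
These maps are adjoint, preserve the semidefinite order, and satisfy
$$w(\theta)^\top\Phi_a^*(P)\,w(\theta)=a(\theta)\;v(\theta)^\top Pv(\theta). \tag{3}$$

The state is a positive definite $H\times H$ matrix $Q$. The algorithms increase $\det Q$ while keeping the polynomial $w^\top Qw$ small near the target.

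#### 2.3.1 Centering the State

Let $\mathcal M$ be the linear span of the matrices $w(\theta)w(\theta)^\top$. Up to the normalizing constants in $w$, these are the matrices whose entries depend only on the product of the two indexing monomials. The first step below is therefore a least squares problem.

> **Algorithm 1** CENTER$(Q,\zeta)$
> 1. Find $Z\in\mathcal M$ minimizing $\|\Delta\|_F$, where $\Delta=I-Q^{1/2}ZQ^{1/2}$.
> 2. If $\|\Delta\|_F\le\zeta$, return $(Q,Z)$.
> 3. Set $Q\leftarrow Q+\frac{\zeta}{2\|\Delta\|_F}Q^{1/2}\Delta Q^{1/2}$ and go to step 1.

The next lemma is the key to the analysis. In the geometry of $Z$, every example supplies a matrix of trace $H'$ and norm at most one.

**Lemma 1.** *Let $Z\in\mathcal M$ be positive definite, and let $a\neq0$ be a sum of any number of squares of multilinear forms. Then $\Phi_a(Z)\succ0$, and $G_a=\Phi_a^*\big(\Phi_a(Z)^{-1}\big)$ satisfies*
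$$\mathrm{Tr}(ZG_a)=H',\qquad 0\preceq G_a\preceq Z^{-1}. \tag{4}$$

**Lemma 2.** *Let $0<\zeta\le1/3$.*

*(i) Step 3 keeps $Q$ positive definite, leaves $w^\top Qw$ unchanged, and raises $\log\det Q$ by at least $\zeta^2/4$.*

*(ii) The returned $Z$ is positive definite. Suppose that $G$ satisfies (4), and that $-\beta G\preceq D\preceq\beta G$ with $0\le\beta\le1/3$. Then $-Q/2\preceq D\preceq Q/2$ and*
$$\log\det(Q+D)\ge\log\det Q+\mathrm{Tr}(ZD)-\big(\tfrac32\zeta\beta+\tfrac94\beta^2\big)H' .$$

To bound the determinant from above, fix $\theta^*=(L_j^*)$ and $\rho>0$. Let $\mathcal B(\theta^*,\rho)$ be the set of $\theta$ with $\|L_j-L_j^*\|_F\le\rho$ for all $j$. Draw independent uniform unit vectors $z_j\in\mathbb C^{rd_j}$ and set $L_j=L_j^*+\rho\,\mathrm{Re}\,z_j$. This random $\theta$ lies in $\mathcal B(\theta^*,\rho)$. Define
$$\Psi(Q)=\mathbb E\;w(\theta)^\top Q\,w(\theta).$$

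**Lemma 3.** *Every $Q\succ0$ satisfies $(\det Q)^{1/H}\le(2/\rho)^{2k\ell}\,\Psi(Q)$.*

#### 2.3.2 Learning from Comparisons

> **Algorithm 2** Lifted LogDet for comparisons
>
> Set $Q=I$, $\gamma_0=\gamma/2$, $\eta=\lambda\gamma_0^2/12$ and $\zeta=\lambda\gamma_0/12$. In each round:
> 1. Set $(Q,Z)\leftarrow\mathrm{CENTER}(Q,\zeta)$. Receive $(X,X')$, and put $a=a_X$ and $b=a_{X'}$.
> 2. Compute $P=(\Phi_a(Z)+\Phi_b(Z))^{-1}$, $A=\Phi_a^*(P)$ and $B=\Phi_b^*(P)$.
> 3. Put $s=\mathrm{Tr}(Z(A-B))/H'$. Predict $\hat y=1$ if $s\ge0$, and $\hat y=-1$ otherwise.
> 4. Receive $y$, put $g=\mathbf 1[\hat y\ne y]-\nu$, and add to $Q$ the matrix
> $$D=\frac{\eta g}{|s|+\gamma_0}\big(\hat y(A-B)+\gamma_0(A+B)\big).$$

Without noise, each mistake raises $\log\det Q$ by order $\lambda\gamma^2H'$ and does not increase $w^\top Qw$ near the target. Lemma 3 limits the total rise to order $\ell H\log(1/\rho)$. By (2), the quotient has the form (1).

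#### 2.3.3 Learning with a Lipschitz Loss

Add a coordinate $e_0$ to every mode, pad the data with zeros, and use working rank $r+1$. The array $X_0=e_0\otimes\cdots\otimes e_0$ serves as a unit of length.

> **Algorithm 3** Lifted LogDet for a Lipschitz loss
>
> Set $Q=I$, $b=a_{X_0}$, $\varepsilon_0=\varepsilon/8$, $\eta=\varepsilon_0/100$ and $\zeta=\varepsilon_0/50$. For $t=1,\dots,T=\lfloor N/2\rfloor$:
> 1. Set $(Q,Z)\leftarrow\mathrm{CENTER}(Q,\zeta)$. For an input $X$, put $a=a_X$ and choose a basis $\xi_1,\dots,\xi_{H'}$ in which the forms $\Phi_b(Z)$ and $\Phi_a(Z)$ are $I$ and $\mathrm{diag}(\sigma_i)$. Define $\hat h_t(X)=\frac1{H'}\sum_i\min(\sigma_i,1)$.
> 2. Draw $(X,y)$. Let $g\in[-1,1]$ be a subgradient of $\mathrm{loss}(\cdot,y)$ at $\hat h_t(X)$.
> 3. If $\sigma_i\le1$, put $\pi_i(z)=z$. Otherwise put $\pi_i(z)=z/\sigma_i$ when $g\ge0$, and $\pi_i(z)=1$ when $g<0$. Write
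> $$\psi_i(z)=g\big(\pi_i(z)-\hat h_t(X)\big)+\varepsilon_0=\alpha_iz+\alpha_i' .$$
> 4. Add to $Q$ the matrix $D=\eta\,\Phi_a^*\big(\sum_i\alpha_i\xi_i\xi_i^\top\big)+\eta\,\Phi_b^*\big(\sum_i\alpha_i'\xi_i\xi_i^\top\big)$.
>
> Return the $\hat h_t$ with the least loss on the remaining examples.

### 2.4 Reduction to Low-Rank Metrics

A full-rank target is handled by a random projection that exists only in the analysis. Write $\phi_\theta$ for the relative margin of the metric $X\mapsto a_X(\theta)$.

**Lemma 4.** *Let $\tau(h)>0$, $\kappa\ge1$, $\varepsilon_1,p_1\in(0,1/2]$ and $\rho=c\varepsilon_1/\sqrt\kappa$. Suppose that either $r\ge C\varepsilon_1^{-2}\log(1/p_1)$ or every $U_j$ has rank at most $r$. There is a random $\theta^*$, with all $\|L_j^*\|_F=1$, such that each fixed $\kappa$-conditioned comparison satisfies the following with probability at least $1-p_1$:*
$$a_X(\theta)+a_{X'}(\theta)>0\quad\text{and}\quad|\phi_\theta-\phi_h|\le\varepsilon_1\qquad\text{for all }\theta\in\mathcal B(\theta^*,\rho). \tag{5}$$

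We call a comparison *good* for $\theta^*$ if it satisfies (5), and *bad* otherwise.

### 2.5 Computational Complexity

Every step is linear algebra in dimension polynomial in $H\le\prod_j(rd_j)^\ell$. It remains to count the centering steps.

The proofs below verify the hypothesis of Lemma 2(ii) for every update. Each update therefore multiplies $w^\top Qw$ by at most $3/2$ and $\det Q$ by at least $2^{-H}$. Lemma 3 with $\theta^*=0$ and $\rho=1$ gives $\log\det Q\le H(2k\ell+T)$ throughout. By Lemma 2(i), step 3 of Algorithm 1 runs at most $8H(k\ell+T)/\zeta^2$ times in total.

The value $r=\max_jd_j$ always bounds the ranks, so a larger $r$ is never needed. For matrices, the running time is thus $(mn)^{O(\ell)}$ times a polynomial in the remaining parameters.

## 3 Hard Instances

We now describe the data behind Theorem 3. Constants in this section may depend on $\gamma$.

### 3.1 Secrets at Many Scales

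Let $q$ be a large constant integer, and let $x^1,\dots,x^S\in\{\pm1\}^{n_0}$ be independent uniform secrets. In $\mathbb R^{n_0+1}$, with basis $e_0,\dots,e_{n_0}$, define
$$u=e_0+\sum_{s=1}^Sq^{-s}x^s,\qquad e_i^s=q^s\Big(e_i-e_0\sum_{s'<s}q^{-s'}x_i^{s'}\Big).$$
The vector $e_i^s$ depends only on the secrets of earlier stages, and
$$|\langle u,e_i^s\rangle-x_i^s|\le\frac1{q-1},\qquad\|e_i^s\|_2\le2q^s,\qquad\|u\|_2^2\le n_0+1. \tag{6}$$

### 3.2 Noiseless Comparisons from Noisy Constraints

Let $J=\lceil\log^2d\rceil$ and $n_0=\lfloor d/J\rfloor-1$. Take $U_j=I_J\otimes uu^\top$ for all $j$, padded with zeros to size $d$. For $F=\{i_1<\dots<i_{2k}\}$, put
$$Y^s(F,\sigma)=e^s_{i_1}\otimes\cdots\otimes e^s_{i_k}+\sigma\,e^s_{i_{k+1}}\otimes\cdots\otimes e^s_{i_{2k}} .$$
By (6), $\langle Y^s(F,\sigma),u^{\otimes k}\rangle^2=2+2\sigma x^s_F+O(1/q)$.

A *stage-$s$ comparison* uses $J$ constraints $(F_j,\sigma_j)$ and an independent fair label $y$. The array $X$ is block diagonal with blocks $Y^s(F_j,y\sigma_j)$, and $X'$ has blocks $Y^s(F_j,-y\sigma_j)$. Then $h(X)+h(X')=J(4+O(1/q))$ and
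$$y\,\phi_h(X,X')=\frac1J\sum_{j=1}^J\sigma_jx^s_{F_j}+O(1/q). \tag{7}$$
Since $\tau(h)\le d^k$ and $\|X\|^2,\|X'\|^2\le4J(2q^S)^{2k}$, the comparison is $8d^k(2q^S)^{2k}$-conditioned.

## 4 Conclusion

The matrix structure gives metric learning a quadratic saving in supervision, and time $(mn)^{O(\ell)}$ collects a factor of about $\ell$ of it. Under the noisy XOR conjecture, this rate cannot be improved by a polynomial factor for square matrices. We have not obtained the optimal dependence on $\gamma$ and $\varepsilon$ for full-rank metrics, where the working rank contributes additional powers.

## Supplementary Materials

### A Proofs of the Lemmas

**Proof of Lemma 1.** Write $a=\sum_if_i^2$, $M_i=M_{f_i}$ and $\Sigma=\Phi_a(Z)$. The vector $M_i^\top x$ lists the coefficients of the polynomial $f_i\cdot\langle x,v\rangle$ in the basis $w$. It is nonzero when $f_i$ and $x$ are nonzero, so $\Sigma\succ0$. By adjointness, $\mathrm{Tr}(ZG_a)=\mathrm{Tr}(\Sigma\Sigma^{-1})=H'$.

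For $Z=ww^\top$, both $M_iZM_j^\top$ and $M_jZM_i^\top$ equal $f_if_j\,vv^\top$. By linearity they agree for every $Z\in\mathcal M$. Write $\langle x,x'\rangle_Z=x^\top Zx'$. For arbitrary $x_i\in\mathbb R^{H'}$, this identity and the Cauchy–Schwarz inequality give
$$\Big\|\sum_iM_i^\top x_i\Big\|_Z^2=\sum_{i,j}\langle M_j^\top x_i,M_i^\top x_j\rangle_Z\le\sum_{i,j}\|M_j^\top x_i\|_Z^2=\sum_ix_i^\top\Sigma x_i .$$
Hence the block row $K=[Z^{1/2}M_i^\top\Sigma^{-1/2}]_i$ has operator norm at most one. Since $KK^\top=Z^{1/2}G_aZ^{1/2}$, we obtain (4). ∎

**Proof of Lemma 2.** We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

(i) The residual $\Delta$ is orthogonal to $Q^{1/2}\mathcal MQ^{1/2}$. Therefore $w^\top Q^{1/2}\Delta Q^{1/2}w\equiv0$ and $\mathrm{Tr}\,\Delta=\|\Delta\|_F^2$. The new state is $Q^{1/2}(I+E)Q^{1/2}$, where $\|E\|_F=\zeta/2$ and $\mathrm{Tr}\,E=\zeta\|\Delta\|_F/2\ge\zeta^2/2$. It is positive definite, and the gain is at least $\zeta^2/2-\zeta^2/4$.

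(ii) On return, $Z\succeq\frac23Q^{-1}$. Put $\tilde G=Q^{-1/2}GQ^{-1/2}$ and $\tilde D=Q^{-1/2}DQ^{-1/2}$. By (4), $\tilde G\preceq\frac32I$ and $\mathrm{Tr}\,\tilde G\le\frac32H'$. Thus $\|\tilde G\|_F^2\le\frac94H'$, and $\tilde D$ has operator norm at most $\frac32\beta\le\frac12$.

The matrices $\beta\tilde G\pm\tilde D$ are positive semidefinite, so their product has nonnegative trace. This gives $\|\tilde D\|_F^2\le\frac94\beta^2H'$. Finally,
$$\log\det(I+\tilde D)\ge\mathrm{Tr}\,\tilde D-\|\tilde D\|_F^2=\mathrm{Tr}(ZD)+\mathrm{Tr}(\Delta\tilde D)-\|\tilde D\|_F^2,$$
and $|\mathrm{Tr}(\Delta\tilde D)|\le\frac32\zeta\beta\sqrt{H'}\le\frac32\zeta\beta H'$. ∎

**Proof of Lemma 3.** For a uniform unit vector $z\in\mathbb C^R$, distinct monomials are orthogonal. Also $\mathbb E|z^\alpha|^2=\alpha!\,(R-1)!/(R-1+\ell)!$ when $|\alpha|=\ell$. Hence $z=(z_1,\dots,z_k)$ satisfies $\mathbb E\,w(z)w(z)^*=I/H$. By the arithmetic–geometric mean inequality,
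$$(\det Q)^{1/H}\le\mathrm{Tr}(Q)/H=\mathbb E\|Q^{1/2}w(z)\|_2^2 .$$

For fixed $z$, consider the vector-valued trigonometric polynomial
$$(t_1,\dots,t_k)\mapsto Q^{1/2}w\Big(\big(L_j^*+\rho\,\mathrm{Re}(e^{\mathrm it_j}z_j)\big)_{j}\Big).$$
Its coefficient at $e^{\mathrm i\ell(t_1+\dots+t_k)}$ is $(\rho/2)^{k\ell}Q^{1/2}w(z)$. Apply Bessel's inequality and average over $z$. Since $e^{\mathrm it_j}z_j$ has the same law as $z_j$, we get $(\rho/2)^{2k\ell}\,\mathbb E\|Q^{1/2}w(z)\|_2^2\le\Psi(Q)$. ∎

**Proof of Lemma 4.** Margins and conditioning are unchanged by rescaling the factors, so assume $\mathrm{Tr}\,U_j=1$. If the ranks are at most $r$, choose $L_j^*$ with $L_j^{*\top}L_j^*=U_j$.

Otherwise, let $\Gamma_j\in\mathbb R^{r\times d_j}$ have independent $N(0,1/r)$ entries, and let $L_j^*$ be $\Gamma_jU_j^{1/2}$ scaled to unit Frobenius norm. For a fixed matrix $Y\ne0$, the ratio $\|\Gamma_jY\|_F^2/\|Y\|_F^2$ is a convex combination of $\chi_r^2/r$ variables. By Jensen's inequality it obeys their Chernoff bound. It therefore lies within $c\varepsilon_1$ of $1$, except with probability $2e^{-rc^2\varepsilon_1^2/8}$. Apply this to each $U_j^{1/2}$, and mode by mode to the transformed arrays $X$ and $X'$. A union bound over these $3k$ events shows that, with probability at least $1-p_1$,
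$$a_X(\theta^*)=(1+O(c\varepsilon_1))\,h(X),\qquad a_{X'}(\theta^*)=(1+O(c\varepsilon_1))\,h(X').$$

Each entry of $(L_1\otimes\cdots\otimes L_k)\mathrm{vec}(X)$ is $X$ evaluated at one row of each $L_j$. Hence $\sqrt{a_X(\theta)}\le\|X\|\prod_j\|L_j\|_F$. By multilinearity, on $\mathcal B(\theta^*,\rho)$,
$$\big|\sqrt{a_X(\theta)}-\sqrt{a_X(\theta^*)}\big|\le\big((1+\rho)^k-1\big)\|X\|,$$
and likewise for $X'$.

By Definition 1, the plane vector $(\sqrt{a_X(\theta)},\sqrt{a_{X'}(\theta)})$ therefore differs from $(\sqrt{h(X)},\sqrt{h(X')})$ by $O(c\varepsilon_1)$ times the length of the latter. The relative margin is the cosine of twice the polar angle of this vector. So (5) holds when $c$ is small enough. ∎

### B Proof of Theorem 1

*Growth of the determinant.* In Algorithm 2, $A+B=G_{a+b}$, and $\pm D\preceq\beta G_{a+b}$ for $\beta=2\eta|g|/\gamma_0\le1/3$. By (4) and $\hat ys=|s|$, we have $\mathrm{Tr}(ZD)=\eta gH'$. The choices of $\eta$ and $\zeta$ give
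$$\tfrac32\zeta\beta+\tfrac94\beta^2=\tfrac14\lambda\eta|g|+\tfrac34\lambda\eta g^2\le\lambda\eta|g| .$$
By Lemma 2, each round changes $\log\det Q$ by at least
$$\eta H'(g-\lambda|g|)\ge\eta H'\big((1-\lambda)\mathbf 1[\hat y\ne y]-(1+\lambda)\nu\big). \tag{8}$$

*The polynomial stays small near the target.* Draw $\theta^*$ from Lemma 4 with $\varepsilon_1=\gamma_0$ and $p_1=T^{-2}$, independently of the interaction. Let $T_0\le T$ be the number of rounds before the first bad comparison. Then $\Pr[T_0<T]\le1/T$.

Condition on $\theta^*$. Consider a good comparison with true sign $y^*$, and a point $\theta\in\mathcal B(\theta^*,\rho)$. By (5), $y^*(a-b)\ge\gamma_0(a+b)$ at $\theta$. By (3),
$$w^\top Dw=\frac{\eta\;v^\top Pv}{|s|+\gamma_0}\cdot g\cdot\big[\hat y(a-b)+\gamma_0(a+b)\big].$$
The first factor is nonnegative, and only $g$ depends on the new label.

- If $\hat y=y^*$, the bracket is nonnegative and $g$ has conditional mean at most $0$.
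- If $\hat y\ne y^*$, the bracket is nonpositive and $g$ has conditional mean at least $1-2\nu>0$.

In both cases $w^\top Dw$ has nonpositive conditional mean. Centering does not change $\Psi$, and whether a comparison is good is determined before its label is drawn. Let $Q_t$ be the state after round $t$. Then $\Psi(Q_{\min(t,T_0)})$ is a supermartingale, with initial value $\Psi(I)\le2^{2k\ell}$. Lemma 3 and Jensen's inequality give
$$\mathbb E\log\det Q_{T_0}\le2k\ell H\log(4/\rho). \tag{9}$$

*Conclusion.* Sum (8) over the first $T_0$ rounds and compare with (9). The later rounds contribute at most one mistake in expectation. Hence
$$\mathbb E[\text{mistakes}]\le\frac{1+\lambda}{1-\lambda}\,\nu T+\frac{2k\ell\log(4/\rho)}{(1-\lambda)\eta}\cdot\frac H{H'}+1 .$$
Now use (2), $\rho=c\gamma_0/\sqrt\kappa$ and $(1+\lambda)/(1-\lambda)\le1+4\lambda$. The running time was bounded in Section 2.5. ∎

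### C Proof of Theorem 2

Padding the dimensions and the rank changes $\Lambda$ by a constant factor.

*Growth of the determinant.* Since $\pi_i(\sigma_i)=\min(\sigma_i,1)$, the definition of $\hat h_t$ gives
$$\mathrm{Tr}(ZD)=\eta\sum_i\psi_i(\sigma_i)=\eta\varepsilon_0H' .$$
Moreover $|\alpha_i|\le2/(1+\sigma_i)$ and $|\alpha_i'|\le2$, while
$$\sum_i\xi_i\xi_i^\top=\Phi_b(Z)^{-1},\qquad\sum_i\frac{\xi_i\xi_i^\top}{1+\sigma_i}=\Phi_{a+b}(Z)^{-1}.$$
Thus $\pm D\preceq4\eta G$ for $G=(G_{a+b}+G_b)/2$, and this $G$ satisfies (4). By Lemma 2 with $\beta=4\eta$, every round raises $\log\det Q$ by at least $\varepsilon_0^2H'/200$. For any $\theta^*$ and $\rho$, Lemma 3 then gives, with certainty,
$$\Psi(Q_T)\ge(\rho/2)^{2k\ell}\exp\Big(\frac{T\varepsilon_0^2H'}{200H}\Big). \tag{10}$$

*The comparator.* Fix $h\in\mathcal H_\kappa$ with risk within $\varepsilon_0$ of the infimum. Choose its factors with traces at most $\kappa^{1/k}$, and extend them to $U_j\oplus1$. Then $h(X_0)=1$, and $(X,X_0)$ is $2^{k+1}\kappa$-conditioned.

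Apply Lemma 4 with $\varepsilon_1=\varepsilon_0/8$ and $p_1=1/T$. By averaging, we can fix $\theta^*$ so that $(X,X_0)$ is bad with probability at most $1/T$ over $X$.

Suppose that $(X,X_0)$ is good and $\theta\in\mathcal B(\theta^*,\rho)$. Since $\phi_h\le0$, we have $\phi_\theta\le1/2$, and so $b(\theta)>0$. The map $\phi\mapsto(1+\phi)/(1-\phi)$ is 8-Lipschitz on $[-1,1/2]$. Hence $z=a(\theta)/b(\theta)$ satisfies $|z-h(X)|\le\varepsilon_0$.

Each $\psi_i$ is 1-Lipschitz, and $g\pi_i(z')\le gz'$ for $z'\in[0,1]$. By convexity of the loss,
$$\psi_i(z)\le g\big(h(X)-\hat h_t(X)\big)+2\varepsilon_0\le R_t,$$
where $R_t=\mathrm{loss}(h(X),y)-\mathrm{loss}(\hat h_t(X),y)+2\varepsilon_0$. Using (3),
$$w^\top Dw=\eta\,b(\theta)\sum_i\langle\xi_i,v\rangle^2\psi_i(z)\le\eta\,b(\theta)\,v^\top\Phi_b(Z)^{-1}v\cdot R_t . \tag{11}$$
The coefficient of $R_t$ is nonnegative and does not depend on $(X,y)$.

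*Some predictor has small risk.* Call $\hat h_t$ *poor* if $\mathcal L(\hat h_t)>\mathcal L(h)+3\varepsilon_0$. This is determined before the $t$-th example is drawn. Since $R_t\ge-1$ and $1/T\le\varepsilon_0$, a poor predictor satisfies $\mathbb E[R_t\mathbf 1_{\text{good}}\mid\text{past}]\le0$. On bad examples we use $D\preceq Q/2$. So whenever $\hat h_t$ is poor, (11) gives
$$\mathbb E[\Psi(Q_t)\mid\text{past}]\le\Big(1+\frac1{2T}\Big)\Psi(Q_{t-1}).$$

Let $\mathcal E$ be the event that all $T$ predictors are poor. Iterating gives $\mathbb E[\Psi(Q_T)\mathbf 1_{\mathcal E}]\le2\cdot2^{2k\ell}$. Together with (10), (2) and the hypothesis on $N$,
$$\Pr[\mathcal E]\le2\,(4/\rho)^{2k\ell}\exp\Big(-\frac{T\varepsilon_0^2H'}{200H}\Big)\le\frac p2 .$$

The losses of two predictors differ by at most one on any example. By Hoeffding's inequality and a union bound, with probability at least $1-p/2$ the returned predictor is within $4\varepsilon_0$ of the best $\hat h_t$. Its excess risk is then at most $\varepsilon_0+3\varepsilon_0+4\varepsilon_0=\varepsilon$. ∎

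### D Proof of Theorem 3

**(a)** Assume $d_1=d=n_0+1$. Take $U_1=uu^\top$, and $U_j=e_0e_0^\top$ for $j>1$. For $s=1,\dots,S$ and $i=1,\dots,n_0$, compare the two arrays $(e_i^s\pm e_0)\otimes e_0\otimes\cdots\otimes e_0$.

With $z=\langle u,e_i^s\rangle$, the margin is $2z/(1+z^2)$. By (6), for large $q$ it has sign $x_i^s$ and magnitude at least $\gamma$. The comparisons are $9dq^{2S}$-conditioned, so we may take $S=\Omega(\log\kappa)$. Each label is a fair bit independent of everything seen earlier. The expected number of mistakes is therefore $n_0S/2$, and some choice of secrets attains at least this value.

**(b)** We may assume $c_0<1$. Choose $\nu_0>0$ with $1-2\nu_0>\gamma$, and then choose $q$ large. Since $\kappa\ge d^{k+1}$, the construction of Section 3.2 permits $S=\Theta(\log\kappa)$ stages. In stage $s$, present $N=\lceil d^{\omega-c_0/2}\rceil$ independent comparisons built from constraints planted with $x^s$. By (7) and Hoeffding's inequality, all $SN$ comparisons satisfy $y\phi_h\ge\gamma$, except with probability $SN\,e^{-\Omega(\log^2d)}=o(1)$.

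Suppose that a learner has the stated guarantee. On this random sequence it makes $o(SN)$ expected mistakes. It therefore makes $o(N)$ expected mistakes in a uniformly random stage.

We now distinguish the two laws from $NJ\le n_0^{\omega-c_0/4}$ constraints. Choose $s$ uniformly, and simulate the earlier stages with secrets of our own. Build stage $s$ from the given constraints, which is possible because the vectors $e_i^s$ do not depend on $x^s$. Answer "planted" if the learner stays within its time budget and makes at most $N/3$ mistakes in this stage.

Under the planted law, this happens with probability $1-o(1)$ by Markov's inequality. Under the null law, the products $y\sigma_j$ are independent of $y$. Each label is then independent of its comparison and of the past. The number of mistakes is binomial with parameters $N$ and $1/2$, so we answer "planted" with probability $o(1)$. The test runs in time $\exp(n_0^{\delta+o(1)})$, contradicting Assumption 1.

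**(c)** Again assume $c_0<1$. Take $n_0=d$ and $\nu_0=1/10$. Map a constraint $(F,\sigma)$ to
$$X=\tfrac12\big(e_{i_1}\otimes\cdots\otimes e_{i_k}+e_{i_{k+1}}\otimes\cdots\otimes e_{i_{2k}}\big),\qquad y=\tfrac12(1+\sigma).$$
Under the planted law, the metric with all $U_j=xx^\top$ has $\tau(h)=d^k$ and $h(X)=(1+x_F)/2$. It lies in $\mathcal H_\kappa$ and has risk $1/10$. Under the null law, every $[0,1]$-valued predictor has risk $1/2$.

Run the supposed learner on $\lceil\log d\rceil$ independent batches. Clip each output to $[0,1]$ and evaluate it on $\lceil\log^2d\rceil$ fresh constraints. Answer "planted" if some empirical loss is below $1/3$. Under the planted law, some output has risk at most $1/5$ with probability $1-o(1)$. By Hoeffding's inequality, the test has error $o(1)$ under both laws. It uses at most $d^{\omega-c_0/2}$ constraints, contradicting Assumption 1. ∎
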